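\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Att}{\mathcal{A}}
\newcommand{\Fld}{\mathcal{F}}
\newcommand{\Shf}{\mathcal{S}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Cov}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf Arrangement of time delays and the dimension of collective dynamics in Kuramoto networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Large networks of delay-coupled oscillators are commonly reduced to a few delay equations, one for each population.
We determine how many collective degrees of freedom such a network can have.
The setting is the Ott--Antonsen limit of the all-to-all Kuramoto model with Lorentzian frequencies, uniform coupling $K$ and symmetric link delays, whose histogram is fixed and compactly supported in $(0,\infty)$.
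We prove that the global attractor has dimension $O(K^3/\log K)$ as $K\to\infty$, uniformly over all spatial arrangements of the delays.
For every histogram containing at least three delays, this order is attained by suitable $K$-dependent arrangements.
For two delays it is attained up to a factor $\log^4K$.
In contrast, the same delays placed at random give dimension $O(K)$, and any model with $M$ populations gives $O(MK)$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Intro}

In a large oscillatory system such as the brain, each link carries its own transmission delay.
A theory that keeps all these delays is unmanageable, and one would like to replace it by a small number of collective variables.
It is therefore important to know whether finitely many variables always suffice, and how many may be needed.

The standard setting for this question is the Kuramoto model with symmetric delays $\tau_{i,j}=\tau_{j,i}$,
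\begin{equation}
\dot\theta_i=\omega_i+\frac KN\sum_{j=1}^N\sin[\theta_j(t-\tau_{i,j})-\theta_i],\qquad i=1,\dots,N.
\label{eqn:KM}
\end{equation}
For Lorentzian frequencies and $N\to\infty$, the Ott--Antonsen (OA) ansatz \cite{OA} gives a single delay equation when the delays are equal or placed at random \cite{Lee}.
Petkoski \emph{et al.} \cite{Petkoski} showed that the same histogram of delays produces different collective states when it is arranged differently over the links.
They proposed to decompose the arrangement into patterns, each described by one delay equation.
They carried this out for two delay values in networks of two populations, or of several equivalent ones.
Their work leaves open whether a general arrangement has finite-dimensional dynamics, and how much a model with few populations can miss.

Several lines of work bear on this.
Attractors of delay equations in $\mathbb R^n$ have finite dimension \cite{MalletParet}.
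The dimension was observed to grow linearly with the delay \cite{Farmer}, and effective upper bounds were recently obtained with adapted metrics \cite{Anikushin}; see also \cite{HuCaraballo}.
Such bounds do not give uniformity in the number of populations, and simulations of sparse networks of OA populations show a dimension that grows with that number \cite{Floriach}.
Low-rank reductions are exact for particular classes of network equations and approximate for others \cite{Thibeault,Masuda}.
Eigenmodes of a delay operator have been used to predict specific patterns \cite{Budzinski}.
We know of no earlier dimension bound that holds for all arrangements of delays.

Here we prove such a bound for the OA equations, with delays bounded away from zero and infinity, and we find its true order at strong coupling.
The largest attractor dimension compatible with a given histogram is of order $K^3/\log K$ whenever the histogram contains at least three delays.
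For two delays it is $K^{3-o(1)}$, and for one delay it is $O(K)$.
The cubic growth cannot be seen from the stability of incoherence, which has only $O(K^2)$ unstable modes in any arrangement.
It comes from populations that repeatedly synchronize and desynchronize, and in doing so amplify weak inputs, much as a superregenerative receiver does \cite{Armstrong}.

The general strategy is classical: volume contraction gives upper bounds \cite{Douady,CFT}, and unstable manifolds give lower bounds \cite{Babin}.
We also use the hyperbolic geometry of Kuramoto populations \cite{Chen}, and the idea of adapting the metric to a delay equation \cite{Anikushin}.
The new ingredients are a norm that records when each population is sensitive to its input, and the arrangements that saturate the resulting bound.

\section{Model}
\label{sec:Model}

The natural frequencies follow a Lorentzian with centre $\mu\in\mathbb R$ and width $\gamma>0$.
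The \emph{histogram} of delays is a probability measure $h$ with compact support in $(0,\infty)$.
We write $\tau_-$ and $\tau_+$ for the smallest and largest points of its support.

Each oscillator carries a label $x$ in a standard probability space $(X,dx)$.
An \emph{arrangement} of $h$ is a measurable family of probability measures $\pi_{xy}$ on $[\tau_-,\tau_+]$ such that
\begin{equation}
\pi_{xy}=\pi_{yx},\qquad \iint\pi_{xy}\,dx\,dy=h .
\label{eqn:arr}
\end{equation}
The corresponding network, Eq.~(\ref{eqn:KM}), is obtained by drawing independent labels $x_i$ and then drawing $\tau_{i,j}$ from $\pi_{x_ix_j}$.
All links have the same strength, so two arrangements differ only in where the delays are placed.

An arrangement has \emph{$M$ populations} if $X$ splits into $M$ parts and $\pi_{xy}$ depends only on the parts containing $x$ and $y$.
Random placement, $\pi_{xy}=h$, has $M=1$, and models A and B of Ref.~\cite{Petkoski} have $M=2$.
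A general arrangement need not have finitely many populations, or any regularity in $x$ and $y$.

\section{Finite-dimensional dynamics}
\label{sec:Dim}

The OA equations for the order parameter $z(x,t)$ of the oscillators with label $x$ are
\begin{align}
\partial_tz&=(i\mu-\gamma)z+\tfrac12\,(H-\bar Hz^2),\qquad |z|\le1,
\label{eqn:OA}\\
H(x,t)&=K\int_X\int z(y,t-s)\,\pi_{xy}(ds)\,dy .
\label{eqn:H}
\end{align}
They contain the reduced equations of Refs.~\cite{Lee,Petkoski} as special cases, and all our results concern them.
Note that $|H|\le K$.
A solution is \emph{complete} if it is defined for all $t\in\mathbb R$.
Let
\[
\Att\subset C([-\tau_+,0];L^2(X))
\]
be the set of histories of complete solutions, and let $\dim$ denote the upper box-counting dimension.

\begin{theorem}
\label{thm:upper}
For every arrangement of $h$, the set $\Att$ is compact and attracts all solutions uniformly.
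If $R=K/\gamma\ge2$, then
\begin{equation}
\dim\Att\le4R^2\Big(\tau_++\frac2\gamma\Big)\max\Big\{\frac1{\tau_-},\frac{4K}{\log R}\Big\}.
\label{eqn:upper}
\end{equation}
If the arrangement has $M$ populations, then, with an absolute constant $C$,
\begin{equation}
\dim\Att\le CM\,[1+(K+\gamma+|\mu|)\tau_+].
\label{eqn:upperM}
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:lower}
Fix $\mu$, $\gamma$ and a histogram $h$ that is not a point mass.
There is $c>0$ such that, for every sufficiently large $K$, some arrangement of $h$ has an attractor $\Att$ containing a homeomorphic copy of a closed ball of dimension at least
\begin{equation}
\begin{cases}
cK^3/\log K&\text{if the support of $h$ has at least three points},\\
cK^3/\log^5K&\text{if it has two points}.
\end{cases}
\label{eqn:lower}
\end{equation}
\end{theorem}

Topological dimension is at most Hausdorff dimension, which is at most box-counting dimension.
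So for three or more delays, the supremum of each of these over all arrangements has exact order $K^3/\log K$.

The theorems also limit reductions to populations.
Suppose that the attractor in Theorem~\ref{thm:lower} maps continuously and injectively into the attractor of a model with $M$ populations and the same $K,\mu,\gamma,h$.
Then Eq.~(\ref{eqn:upperM}) forces $M\ge c'K^2/\log K$, or $M\ge c'K^2/\log^5K$ for two delays, with $c'>0$ independent of $K$.

Theorem~\ref{thm:upper} is proved in Secs.~\ref{subsec:one} and \ref{subsec:upper}, and Theorem~\ref{thm:lower} in Secs.~\ref{subsec:waves}--\ref{subsec:two}.
Positive constants $c,C$ may depend on $\mu,\gamma,h$ and may change from line to line.
Constants $C_K$ may also depend on $K$.

\subsection{Response of a single population}
\label{subsec:one}

We first regard Eq.~(\ref{eqn:OA}) at one label as an equation driven by a given field.
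Along a solution, put
\[
w=1-|z|^2,\qquad q=\frac{1+|z|^2}{1-|z|^2},\qquad
\kappa=i\mu-\gamma-\bar Hz,\qquad \Phi(t,s)=\exp\int_s^t\kappa .
\]
Thus $q\ge1$ and $q/2\le1/w\le q$.

\begin{lemma}
\label{lem:one}
Let $H$ be measurable, with $|H|\le K$, on a time interval unbounded to the left.
Then Eq.~(\ref{eqn:OA}) has exactly one solution $z[H]$ on that interval.
It satisfies $w\ge2\gamma/(2\gamma+K)$ and
\begin{equation}
|\Phi(t,s)|=\frac{w(t)}{w(s)}\exp\Big(-\gamma\int_s^tq\Big)\le C_K\e^{-\gamma(t-s)},\qquad s\le t.
\label{eqn:Phi}
\end{equation}
For two such fields $H$ and $\tilde H=H+\eta$,
\begin{equation}
|z[\tilde H]-z[H]|(t)\le C_K\int_{-\infty}^t\e^{-\gamma(t-s)}|\eta(s)|\,ds .
\label{eqn:Lip}
\end{equation}
\end{lemma}

\begin{proof}
Equation~(\ref{eqn:OA}) gives
\[
\dot w=2\gamma|z|^2-w\re(\bar Hz)\ge2\gamma-(2\gamma+K)w .
\]
Hence the unit disc is forward invariant.
The stated bound on $w$ holds for solutions that have an infinite past or start from $z=0$.
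The same identity reads $\re\kappa=\dot w/w-\gamma q$, which gives Eq.~(\ref{eqn:Phi}).

If $z,\tilde z$ are driven by $H,\tilde H$, their difference $\delta=\tilde z-z$ obeys
\begin{equation}
\dot\delta=\tfrac12(\kappa+\tilde\kappa)\,\delta+\tfrac12(\eta-z\tilde z\bar\eta).
\label{eqn:diff}
\end{equation}
The propagator of this equation has modulus $|\Phi\tilde\Phi|^{1/2}\le C_K\e^{-\gamma(t-s)}$.
This proves uniqueness and Eq.~(\ref{eqn:Lip}).
It also shows that the solutions started from $0$ at time $-n$ converge as $n\to\infty$, which proves existence.
\end{proof}

The linear response to a perturbation $\eta$ of the field is
\begin{equation}
u(t)=\frac12\int_{-\infty}^t\Phi(t,s)\,(\eta-z^2\bar\eta)(s)\,ds .
\label{eqn:u}
\end{equation}
By Eq.~(\ref{eqn:Phi}), a population is most sensitive to input when $w$ is small, and responds most strongly when $w$ is of order one.
Passing from $w\approx\gamma/K$ to $w\approx1$ takes a time of order at least $K^{-1}\log R$.
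This is the origin of the logarithm in both theorems.

We can now prove the first assertion of Theorem~\ref{thm:upper}.
Let $z_n$ be solutions of Eqs.~(\ref{eqn:OA}, \ref{eqn:H}) that are complete, or whose starting times tend to $-\infty$.
After their starting times they are uniformly Lipschitz in $t$.
Along a subsequence, $z_n(\cdot,t)$ therefore converges weakly in $L^2(X)$ for every $t$.

Rounding $s$ in Eq.~(\ref{eqn:H}) to a fine grid changes $H_n(x,t)$ by a uniformly small amount.
The rounded field is a finite sum of inner products of $z_n$ with fixed bounded functions of $y$.
So $H_n$ converges pointwise to a field $H$.
One time unit after the start, $w_n$ is bounded below uniformly.
Equation~(\ref{eqn:diff}) and dominated convergence then give $z_n\to z[H]$ for each $x$, locally uniformly in $t$, and hence in $C([-\tau_+,0];L^2(X))$.
The limit is a complete solution.
Thus $\Att$ is compact and attracts uniformly.

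\subsection{Upper bounds on the dimension}
\label{subsec:upper}

From now on we rescale time so that $\gamma=1$.
Let $K\ge2$ and set
\[
T=\min\Big\{\tau_-,\frac{\log K}{4K}\Big\},\qquad \alpha=\frac1{\tau_++2},\qquad\vartheta=\e^{-\alpha T}.
\]
Then $T<1/10$ and $T\e^{2KT}\le1$.
Divide the past into the slots $I_j=[-jT,-(j-1)T]$, $j\ge1$.
Let $\mathcal E$ be the real Hilbert space of fields on $X\times(-\infty,0]$ with norm
\[
\|\eta\|^2=\int_X|\eta|_y^2\,dy,\qquad |\eta|_y^2=\sum_{j\ge1}\vartheta^j\int_{I_j}|\eta(y,s)|^2ds .
\]
Let $\Fld\subset\mathcal E$ be the set of past fields of complete solutions.
It is compact by the preceding argument.
By Eq.~(\ref{eqn:Lip}) and $\alpha<1$, the map $H\mapsto z[H]$ is Lipschitz from $\Fld$ onto $\Att$.
It suffices to bound $\dim\Fld$.

\emph{Linearization.}
Since $T\le\tau_-$, the field on $(0,T]$ is determined by its past.
Advancing time by $T$ thus defines a map $\Shf$ of $\Fld$ onto itself.
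For $H\in\Fld$ and $\eta\in\mathcal E$, define $u(y,t)$ for $t\le0$ by Eq.~(\ref{eqn:u}), and extend $\eta$ by
\begin{equation}
\eta(x,t)=K\int_X\int u(y,t-s)\,\pi_{xy}(ds)\,dy,\qquad0<t\le T.
\label{eqn:new}
\end{equation}
Let $\Lin_H\eta$ be the extended field, translated back to $(-\infty,0]$.

If $\tilde H=H+\eta\in\Fld$, then
\[
\partial_t(\delta-u)=\kappa(\delta-u)-\tfrac12\,[\bar H\delta^2+\bar\eta(z+\tilde z)\delta].
\]
Equations~(\ref{eqn:Phi}, \ref{eqn:Lip}) and the Cauchy--Schwarz inequality give, for $-\tau_+\le t\le0$,
\[
|\delta-u|(y,t)\le C_K\int_{-\infty}^t(1+t-s)\,\e^{-(t-s)}|\eta(y,s)|^2ds\le C_K|\eta|_y^2 .
\]
Integration over $y$ yields
\begin{equation}
\|\Shf\tilde H-\Shf H-\Lin_H(\tilde H-H)\|\le C_K\|\tilde H-H\|^2 .
\label{eqn:quasi}
\end{equation}

\emph{An adapted norm.}
Fix $H\in\Fld$ and a label $y$.
For the slot $I_j=[t_0,t_1]$ put
\[
d_j=\exp\Big(-\int_{I_j}q\Big)\le\vartheta,\qquad
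p_j(s)=q(s)\exp\Big(-\int_s^{t_1}q\Big),
\]
so that $\int_{I_j}p_j=1-d_j$.
What the population retains from this slot is one complex number,
\[
\ell_j=\frac{1}{2w(t_1)\sqrt{1-d_j}}\int_{I_j}\Phi(t_1,s)\,(\eta-z^2\bar\eta)(s)\,ds .
\]
By Eq.~(\ref{eqn:Phi}) and $|\eta-z^2\bar\eta|\le wq|\eta|$,
\begin{equation}
|\ell_j|^2\le\frac1{4(1-d_j)}\Big(\int_{I_j}p_j|\eta|\Big)^2\le\frac14\int_{I_j}p_j|\eta|^2 .
\label{eqn:ell}
\end{equation}
Define the Hilbert norm
\[
\|\eta\|_H^2=\int_XN_y^2\,dy,\qquad N_y^2=|\eta|_y^2+\sum_{j\ge1}\vartheta^j|\ell_j|^2 .
\]
Since $p_j\le q\le K+2$, we have $\|\eta\|\le\|\eta\|_H\le C_K\|\eta\|$.

Let $v=u/w$. Across the slot $I_j$,
\[
|v(t_1)|\le d_j|v(t_0)|+\sqrt{1-d_j}\,|\ell_j|,
\qquad\text{hence}\qquad
|v(t_1)|^2\le d_j|v(t_0)|^2+|\ell_j|^2 .
\]
When $|\eta|_y<\infty$, Eqs.~(\ref{eqn:Phi}, \ref{eqn:u}) give $\vartheta^i|v(-iT)|^2\to0$ as $i\to\infty$.
Iteration therefore yields
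\[
|v(-jT)|^2\le\sum_{i>j}\vartheta^{i-j-1}|\ell_i|^2 .
\]
Inside a slot we also have $|\Phi|\le\e^{KT}$, because $\re\kappa\le K$.
For $t\in I_j$ this gives
\[
|u(t)|\le|v(-jT)|+\e^{KT}\int_{I_j}|\eta|\le|v(-jT)|+\Big(\int_{I_j}|\eta|^2\Big)^{1/2}.
\]
So $|u(y,t)|^2\le2\vartheta^{-j-1}N_y^2$, which is at most $2\e N_y^2$ for $-\tau_+\le t\le0$.
By Eq.~(\ref{eqn:new}),
\begin{equation}
|\eta(x,t)|^2\le2\e K^2\|\eta\|_H^2,\qquad x\in X,\quad0<t\le T.
\label{eqn:point}
\end{equation}

\emph{Contraction of volumes.}
Under $\Lin_H$ each old slot moves back by one place. Hence
\[
\|\Lin_H\eta\|_{\Shf H}^2=\vartheta\,\big(\|\eta\|_H^2+\|B\eta\|^2\big),
\]
where $B\eta\in L^2(X\times[0,T])\oplus L^2(X)$ consists of the field on the new slot and its number $\ell$.
For fixed $(x,t)$, the value $\eta(x,t)$ is a pair of real linear functionals, each bounded by Eq.~(\ref{eqn:point}).
Summing over an orthonormal basis for $\|\cdot\|_H$, and using Eq.~(\ref{eqn:ell}) on the new slot, we bound the Hilbert--Schmidt norm by
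\begin{equation}
\|B\|_{\rm HS}^2\le4\e K^2\big(T+\tfrac14\big)\le4K^2 .
\label{eqn:HS}
\end{equation}
Since $\det(1+B^*B)\le\exp\|B\|_{\rm HS}^2$, the map $\Lin_H$ multiplies $D$-dimensional volumes by at most $\vartheta^{D/2}\e^{2K^2}$ in the adapted norms, for every $D$.

\emph{Covering.}
Let $\Lin$ be the product of $n$ consecutive maps $\Lin_H$ along an orbit.
In the fixed norm it multiplies $D$-dimensional volumes by at most
\[
(r/3)^D\,\e^{2K^2n},\qquad r=3C_K\vartheta^{n/2}.
\]
The spectral subspace of $\Lin^*\Lin$ for $(r^2,\infty)$ is therefore finite-dimensional.
Its unit ball is mapped to an ellipsoid with semi-axes $s_i>r$.
By comparison of volumes, this ellipsoid is covered by at most $\prod_i(3s_i/r)\le\e^{2K^2n}$ balls of radius $r$.
On the orthogonal complement $\Lin$ has norm at most $r$.
So the image of the whole unit ball is covered by $\e^{2K^2n}$ balls of radius $2r$.

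Let $\Cov(\epsilon)$ be the least number of subsets of diameter at most $\epsilon$ that cover $\Fld$.
Fix $n$ with $5r<1$.
We have $\Shf^n\Fld=\Fld$, and Eq.~(\ref{eqn:quasi}) extends to $\Shf^n$ with a constant depending on $n$.
For all small $\epsilon$ it follows that $\Cov(5r\epsilon)\le\e^{2K^2n}\Cov(\epsilon)$.
Thus $\dim\Fld\le2K^2n/|\log5r|$.
Letting $n\to\infty$ gives $\dim\Fld\le4K^2/(\alpha T)$, which is Eq.~(\ref{eqn:upper}).

\emph{Finitely many populations.}
With $M$ populations the field is constant on each of them, and by Lemma~\ref{lem:one} so is every complete solution.
Give these solutions the metric $\sup_{t\le0}\e^{t/\tau_+}\max_x|\tilde z-z|$, and put $K'=K+1+|\mu|+1/\tau_+$.
Suppose that two solutions are $\epsilon$-close.
By Gronwall's inequality, their difference on $[0,1/K']$ is bounded by $C\epsilon$ and is $CK'\epsilon$-Lipschitz, with $C$ absolute.
Such $\mathbb C^M$-valued functions are covered by $\e^{CM}$ sets of diameter $\epsilon/\e$.
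Advancing time by $1/K'$ gives $\Cov(\e^{-1/(K'\tau_+)}\epsilon)\le\e^{CM}\Cov(\epsilon)$ for the covering numbers in this metric.
This yields Eq.~(\ref{eqn:upperM}) and completes the proof of Theorem~\ref{thm:upper}.

At incoherence, $H=0$, we have $q=1$ and $\int p_j\le T$, so Eq.~(\ref{eqn:HS}) improves to $5\e K^2T$.
Volumes cannot contract on an invariant subspace spanned by growing modes.
Such a subspace therefore has dimension at most $5\e K^2/\alpha$, which is the $O(K^2)$ bound mentioned in the Introduction.
To prove Theorem~\ref{thm:lower} we must linearize about a different state.

\subsection{Breathing waves}
\label{subsec:waves}

Let $F(\varphi)=\sum_{k\in\mathcal K}F_k\e^{ik\varphi}$ be a real trigonometric polynomial, where $\mathcal K$ is a finite set of odd integers.
Let $\nu>0$ and $\Omega\in\mathbb R$, and write $P=2\pi/\nu$ and $\Omega_k=\Omega+k\nu$.
By Lemma~\ref{lem:one}, the response to the field $\e^{i\Omega t}F(\nu t)$ is $\e^{i\Omega t}\zeta(\nu t)$, where $\zeta(\varphi)=\sum_l\zeta_l\e^{il\varphi}$ is the unique periodic solution in the disc of
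\begin{equation}
\nu\zeta'=-\Gamma\zeta+\tfrac12F\,(1-\zeta^2),\qquad\Gamma=1+i(\Omega-\mu).
\label{eqn:zeta}
\end{equation}
For $\Gamma=1$ this solution is real, and $\zeta=\tanh(\rho/2)$ with
\begin{equation}
\nu\rho'=F-\sinh\rho,\qquad q=\cosh\rho,\qquad w=\frac2{1+\cosh\rho}.
\label{eqn:rho}
\end{equation}
Let $b$ be the mean of this $w$ over $\varphi$.
We call $(F,\nu,\Omega)$ \emph{admissible} if
\begin{equation}
|\Omega-\mu|\le\frac1{80},\qquad\frac1\nu\int_0^{2\pi}\cosh\rho\,d\varphi\ge1 .
\label{eqn:adm}
\end{equation}

Consider an ensemble of populations spread uniformly over the cycle.
Its response kernel and susceptibility are
\begin{equation}
G(s)=\frac1{4\pi}\int_0^{2\pi}\exp\Big(-\int_0^s[\Gamma+(F\zeta)(\varphi-\nu t)]\,dt\Big)d\varphi,
\qquad\hat G(\lambda)=\int_0^\infty G(s)\,\e^{-\lambda s}ds .
\label{eqn:G}
\end{equation}
At incoherence the susceptibility has bandwidth of order one.
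The next lemma shows that breathing widens it to order $\nu$.

\begin{lemma}
\label{lem:G}
For an admissible triple, $b/8\le|\hat G(\lambda)|\le b$ whenever $\re\lambda\ge0$ and $|\lambda|\le\nu/(32\pi)$.
\end{lemma}

\begin{proof}
First let $\Gamma=1$.
Then $G>0$, and by Eq.~(\ref{eqn:Phi}), $2G(s)$ is the average over $t$ of
\[
\frac{w(t)}{w(t-s)}\exp\Big(-\int_{t-s}^tq\Big).
\]
We have $q/2\le1/w\le q$, and $q(t-s)\exp(-\int_{t-s}^tq)$ is a probability density in $s$.
Therefore $b/4\le\hat G(0)\le b/2$.
By Eq.~(\ref{eqn:adm}), this density gives mass at most $\e^{-j}$ to $s>jP$. Hence
\[
\int_0^\infty sG(s)\,ds\le\frac{bP}2\sum_{j\ge0}\e^{-j}\le bP .
\]
For the stated $\lambda$ it follows that $|\hat G(\lambda)-\hat G(0)|\le|\lambda|bP\le b/16$.

Now allow any $\Gamma$ with $\re\Gamma>0$ in Eqs.~(\ref{eqn:zeta}, \ref{eqn:G}), and write $\hat G_\Gamma$.
Lemma~\ref{lem:one} applies with damping $\re\Gamma$.
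The same computation bounds $\int|G|$ by the mean of $w$ divided by $2\re\Gamma$.
The map $\Gamma\mapsto\zeta(\varphi)$ is holomorphic from the right half-plane into the disc, since it is a bounded limit of solutions started from $0$.

For $|\Gamma-1|\le1/2$, the Schwarz--Pick lemma places $\zeta(\varphi)$ within pseudo-hyperbolic distance $|\Gamma-1|/|\Gamma+1|\le1/3$ of its value at $\Gamma=1$.
So $w$ increases by a factor of at most $(1+\frac13)/(1-\frac13)=2$.
Thus $\hat G_\Gamma(\lambda)$ is holomorphic in $\Gamma$ and bounded by $2b$ on this disc.
The Schwarz lemma gives $|\hat G_\Gamma-\hat G_1|\le5b|\Gamma-1|$, which is at most $b/16$ by Eq.~(\ref{eqn:adm}).
\end{proof}

The network has to produce the field $F$ by itself.
For this we give each frequency $\Omega_k$ its own group of pacemakers.
Let $X$ consist of a torus $X_0$ of mass $m$ with coordinates $(\psi,\varphi)$, circles $X_k$ ($k\in\mathcal K$) of masses $m_k$ with coordinate $\psi$, and a remainder.
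The measures on the torus and the circles are uniform.
The \emph{breathing wave} is
\begin{equation}
z=\begin{cases}
\e^{i(\Omega t+\psi)}\zeta(\nu t+\varphi)&\text{on }X_0,\\
r_k\,\e^{i(\Omega_kt+\psi)}&\text{on }X_k,\\
0&\text{on the remainder},
\end{cases}
\label{eqn:wave}
\end{equation}
with $0<r_k<1$.
By Eq.~(\ref{eqn:OA}), the field required on $X_k$ is $A_k(r_k)\,\e^{i(\Omega_kt+\psi)}$, where
\begin{equation}
A_k(r)=\frac{2r}{1-r^2}+i\,\frac{2r(\Omega_k-\mu)}{1+r^2}.
\label{eqn:A}
\end{equation}

Choose complex functions $\sigma_k(s)$ and real functions $\sigma_k'(s)$ on the support of $h$ such that
\begin{equation}
\int\sigma_k\,dh=\int\sigma_k'\,dh=0,\qquad|\sigma_k|\le\tfrac12,\qquad|\sigma_k'|\le\tfrac12 .
\label{eqn:sigma}
\end{equation}
Put $\pi_{xy}=(1+S_{xy})h$, where
\[
S_{xy}(s)=S_{yx}(s)=\begin{cases}
2\re[\e^{i(\psi+k\varphi-\psi')}\sigma_k(s)],&x=(\psi,\varphi)\in X_0,\ y=\psi'\in X_k,\\
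2\cos(\psi-\psi')\,\sigma_k'(s),&x=\psi\in X_k,\ y=\psi'\in X_k,
\end{cases}
\]
and $S_{xy}=0$ for all other pairs.
This is an arrangement of $h$, because $S$ has zero mean over the labels.

Write $\langle\sigma\rangle_k=\int\sigma(s)\,\e^{-i\Omega_ks}h(ds)$, and insert the wave in Eq.~(\ref{eqn:H}).
The term $h$ in $\pi_{xy}$ contributes nothing, since $z$ has zero mean in $\psi$.
The remaining terms show that the wave is an exact solution if, for every $k\in\mathcal K$,
\begin{align}
Km_kr_k\langle\sigma_k\rangle_k&=F_k,
\label{eqn:sus1}\\
Km\,\zeta_k\langle\bar\sigma_k\rangle_k+Km_kr_k\langle\sigma_k'\rangle_k&=A_k(r_k).
\label{eqn:sus2}
\end{align}
We say that the wave is \emph{sustained} when Eqs.~(\ref{eqn:sigma})--(\ref{eqn:sus2}) hold.
The first term of Eq.~(\ref{eqn:sus2}) is the feedback on the pacemakers that comes with the symmetry of the delays.

\subsection{Unstable modes}
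\label{subsec:modes}

So far the delays inside $X_0$ are placed at random.
We now rearrange them, without disturbing the wave, so that it acquires many unstable directions.

\begin{lemma}
\label{lem:modes}
Suppose that for every large $K$ an admissible wave is sustained.
Put $Q=Kmb$, and assume that $\nu\to\infty$ and $Q^2/\nu\to\infty$ as $K\to\infty$.
If $h$ is not a point mass, then for large $K$ some arrangement of $h$ has an attractor containing a ball of dimension at least $cQ^2\nu$.
\end{lemma}

\begin{proof}
\emph{The arrangement.}
Let $L$ be a large constant, to be fixed in terms of $h$.
Choose $n=2^d$ with
\[
n/2<Q^2\e^{-4L\tau_-}\le n .
\]
Split $h$ into $2n$ consecutive quantile pieces of equal mass, dividing atoms if necessary.
Normalize them to probability measures $h_1,\dots,h_{2n}$, whose average is $h$.

Label the elements of $\mathbb Z_2^d$ by $j=1,\dots,n$, and let $\mathbb G=\mathbb Z_2^d\times\mathbb Z_2$.
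Take independent uniform signs $\epsilon_j$.
If $\epsilon_j=1$, assign $h_j$ to $(j,0)\in\mathbb G$ and $h_{2n+1-j}$ to $(j,1)$.
If $\epsilon_j=-1$, exchange the two.
Denote by $h^a$ the measure assigned to $a\in\mathbb G$.

Give each point of $X_0$ an additional uniform label $a\in\mathbb G$.
On $X_0\times X_0$ replace $\pi_{xy}=h$ by $h^{a+a'}$, and leave all other pairs unchanged.
The result is symmetric and has histogram $h$.
The wave is still a solution, since $h^{a+a'}$ does not depend on the angles.

\emph{The characteristic equation.}
Let $\chi$ be one of the $n$ characters of $\mathbb G$ that are nontrivial on the factor $\mathbb Z_2$.
For $\re\lambda>0$ and $\xi\in\mathbb C$, take $\eta=\xi\chi(a)\,\e^{(\lambda+i\Omega)t}$ on $X_0$ and $\eta=0$ elsewhere.
In Eq.~(\ref{eqn:u}) the propagator does not depend on $\psi$, and the term $z^2\bar\eta$ has zero mean in $\psi$.
So the mean of $u$ over $(\psi,\varphi)$ is $\hat G(\lambda)\eta$.

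Since $\chi$ has zero mean, $u$ generates no field outside $X_0$.
Inside $X_0$ it generates the field $g_\chi(\lambda)\eta$, where
\begin{equation}
g_\chi(\lambda)=\frac{Km\,\hat G(\lambda)}{2n}\sum_{j=1}^n\chi(j,0)\,\epsilon_jf_j(\lambda),
\qquad f_j(\lambda)=\int\e^{-(\lambda+i\Omega)s}(h_j-h_{2n+1-j})(ds).
\label{eqn:g}
\end{equation}
Every root of $g_\chi(\lambda)=1$ with $\re\lambda>0$ thus gives a real two-dimensional space of growing solutions of the linearized equations.
Different pairs $(\chi,\lambda)$ give independent spaces, because their fields $\eta$ are independent.

\emph{Counting roots.}
Consider the disjoint discs $|\lambda-2L-i\beta|<3L/2$ with $\beta\in3L\mathbb Z$.
They lie in the right half-plane, and at least $c\nu/L$ of them lie in the region of Lemma~\ref{lem:G}.
Fix one such disc and one $\chi$.
At the centre, $|f_j|\le2\e^{-2L\tau_-}$, and so
\begin{equation}
\mathbb E\,|g_\chi(2L+i\beta)|^2\le Q^2\e^{-4L\tau_-}/n\le1 .
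\label{eqn:small}
\end{equation}

Fix $\tau_-<s_1<s_2<\tau_+$ with $s_1\le3\tau_-/2$.
Let $p_0>0$ be the smaller of $h([\tau_-,s_1])$ and $h([s_2,\tau_+])$.
For $j\le2np_0$, the measure $h_j$ is supported in $[\tau_-,s_1]$ and $h_{2n+1-j}$ in $[s_2,\tau_+]$.
At most $\nu\tau_+=o(n)$ of the pieces have support of diameter greater than $1/\nu$, and $|\beta+\Omega|\le\nu$ for large $K$.
Hence, if $L$ is large, at least $np_0$ indices satisfy
\[
|f_j(L+i\beta)|\ge\e^{-Ls_1}\cos1-\e^{-Ls_2}\ge\tfrac14\,\e^{-3L\tau_-/2}.
\]
With Lemma~\ref{lem:G} this gives
\begin{equation}
\mathbb E\,|g_\chi(L+i\beta)|^2\ge2^{-13}p_0\,\e^{L\tau_-}.
\label{eqn:large}
\end{equation}

A sum $Y$ of complex numbers with independent uniform signs satisfies $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$.
By the Paley--Zygmund inequality, $|Y|^2\ge\frac12\mathbb E|Y|^2$ with probability at least $1/12$.
Combining this with Chebyshev's inequality and Eqs.~(\ref{eqn:small}, \ref{eqn:large}), we find that
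\begin{equation}
|g_\chi(2L+i\beta)|\le5\qquad\text{and}\qquad|g_\chi(L+i\beta)|^2\ge2^{-14}p_0\,\e^{L\tau_-}
\label{eqn:event}
\end{equation}
with probability at least $\frac1{12}-\frac1{25}>\frac1{25}$.

We now use Schottky's theorem \cite{Conway}.
If a holomorphic function on a disc omits the values $\pm1$ and has modulus at most $5$ at the centre, then it is bounded by an absolute constant $C_0$ at two thirds of the radius.
Fix $L$ so large that $2^{-14}p_0\e^{L\tau_-}>C_0^2$.
On the event (\ref{eqn:event}), $g_\chi$ must then take one of the values $\pm1$ in the disc.
Since $g_\chi$ and $-g_\chi$ have the same law, the value $1$ is taken with probability at least $1/50$.
Summing over discs and characters, we see that some choice of signs gives at least $cn\nu\ge c'Q^2\nu$ pairs $(\chi,\lambda)$.
We fix this choice.

\emph{The unstable manifold.}
On the real Banach space $C([-\tau_+,0];L^\infty(X))$, let $\Psi$ be the time-$P$ map followed by multiplication by $\e^{-i\Omega P}$.
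The wave is a fixed point of $\Psi$, and $\Psi$ is smooth near it because the nonlinearity is polynomial.
The derivative of $\Psi$ acts on each of the modes found above by $\xi\mapsto\e^{\lambda P}\xi$.

In our arrangement all fields lie in a fixed finite-dimensional space of functions of $x$, and $\Phi(t,s)$ is continuous with values in $L^\infty(X)$.
In the variation of constants formula, the coupling therefore contributes a compact operator to the derivative.
The uncoupled part has spectral radius at most $\e^{-P}$, by Eq.~(\ref{eqn:Phi}).
So the spectrum outside the closed unit disc consists of finitely many eigenvalues, of finite total multiplicity $D\ge cQ^2\nu$.

For a smooth map of a Banach space with such a spectrum, the strong unstable manifold theorem \cite{HPS} gives an embedded $D$-dimensional ball of points whose backward orbits stay near the fixed point and converge to it.
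The wave has $\sup|z|<1$, and the disc is forward invariant.
These orbits therefore extend to complete solutions, and the ball lies in $\Att$.
The inclusion $L^\infty\subset L^2$ is continuous and injective, so it restricts to a homeomorphism on this compact ball.
\end{proof}

It remains to sustain waves with $Q^2\nu$ as large as possible.
In both constructions we take
\begin{equation}
\Lambda=\log K,\qquad\varepsilon K/\Lambda\le\nu\le2\varepsilon K/\Lambda,
\label{eqn:nu}
\end{equation}
where $\varepsilon$ is a small constant.
Below, the constants $C$ do not depend on $\varepsilon$, and $K$ is large after $\varepsilon$ has been fixed.

We will use the following test for a periodic solution of Eq.~(\ref{eqn:rho}) with continuous $F$.
Suppose that the values of a primitive of $F/\nu$ on one fixed subinterval of $[0,2\pi]$ exceed its values on another by at least $2\Lambda$.
Then, for large $K$,
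\begin{equation}
\frac1\nu\int_0^{2\pi}\cosh\rho\,d\varphi\ge3 .
\label{eqn:test}
\end{equation}
Otherwise the difference between $\rho$ and the primitive would vary by less than $3$.
Then $|\rho|\ge\Lambda-2$ throughout one of the two intervals.
The left side of Eq.~(\ref{eqn:test}) would be at least $cK/\nu\to\infty$, a contradiction.

\subsection{Three or more delays}
\label{subsec:three}

Assume that the support of $h$ has at least three points.

\emph{One-way coupling through symmetric links.}
Take $\Omega=\mu$.
We claim that every unit interval contains a value of $\nu$ for which there are functions $U_k$, $k\ne0$, with
\begin{equation}
\int U_k\,dh=0,\qquad\langle U_k\rangle_k=1,\qquad\langle\bar U_k\rangle_k=0,\qquad\sup|U_k|\le C|k|^{24}.
\label{eqn:U}
\end{equation}
The three equalities prescribe the inner products of $U_k$ in $L^2(h)$ with $1$, $\e^{i\Omega_ks}$ and $\e^{-i\Omega_ks}$.
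By the Vandermonde formula, the Gram determinant of these functions is
\[
W_k=\frac16\iiint\prod_{1\le i<j\le3}4\sin^2\frac{\Omega_k(s_i-s_j)}2\;h(ds_1)\,h(ds_2)\,h(ds_3).
\]
If $W_k>0$, Cramer's rule gives a solution $U_k$ in their span with $\sup|U_k|\le C/W_k$.

For some $s_0>0$, the set $E$ of triples with pairwise distances at least $s_0$ has positive measure.
Jensen's inequality gives
\[
W_k^{-1/12}\le C\iiint_E\prod_{i<j}\Big|\sin\frac{(\mu+k\nu)(s_i-s_j)}2\Big|^{-1/6}h(ds_1)\,h(ds_2)\,h(ds_3).
\]
Integrate over $\nu$ in a unit interval, and apply H\"older's inequality to the three factors.
The function $|\sin|^{-1/2}$ is locally integrable and $|k(s_i-s_j)|\ge s_0$, so the result is bounded uniformly in $k$ and in the interval.
Hence $\sum_{k\ne0}k^{-2}W_k^{-1/12}\le C$ for some $\nu$ in the interval.
This proves Eq.~(\ref{eqn:U}).
We fix such a $\nu$ in the range (\ref{eqn:nu}).

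\emph{The waveform.}
Let $b_1,b_2\ge0$ be fixed smooth functions of integral one, supported in $(1,\frac32)$ and $(2,3)$ respectively.
For $a\in[0,1]$ put
\[
F^0=2\nu\Lambda\,(b_1-ab_2)\quad\text{on }[0,\pi],\qquad F^0(\varphi+\pi)=-F^0(\varphi).
\]
Let $\rho^0$ solve Eq.~(\ref{eqn:rho}) with this forcing and $\rho^0(0)=0$.
For $a=0$ we have $\rho^0(\pi)>0$.
For $a=1$ we have $\rho^0(\pi)\le0$.
Indeed, $\rho^0\ge0$ on $[0,2]$, and $\rho^0$ cannot cross zero upwards on $[2,\pi]$.
So $\rho^0(\pi)>0$ would imply $\rho^0\ge0$ throughout, and then $\nu\rho^0(\pi)=-\int_0^\pi\sinh\rho^0\le0$.

By continuity we can choose $a$ with $\rho^0(\pi)=0$.
Then $\rho^0$ is periodic and vanishes on $[0,1]$.
It satisfies Eq.~(\ref{eqn:test}), by the test with the intervals $[\frac32,2]$ and $[0,1]$.

Let $F$ be the Fourier sum of $F^0$ over the odd $k$ with $|k|\le\Lambda^{1/27}$.
The Fourier coefficients of $F^0$ are at most $C\nu\Lambda|k|^{-55}$, so $|F-F^0|\le C\nu/\Lambda$.
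For any solution $\rho$ of Eq.~(\ref{eqn:rho}), the difference $\delta=\rho-\rho^0$ obeys
\[
\nu\delta'=F-F^0-V\delta,\qquad V=\int_0^1\cosh(\rho^0+t\delta)\,dt .
\]
Suppose that $|\delta(0)|\le\frac12$.
Then $|\delta|\le\frac12+C/\Lambda\le1$ over one period, so $V\ge\e^{-1}\cosh\rho^0$.
Consequently
\[
|\delta(2\pi)|\le\tfrac12\e^{-3/\e}+C/\Lambda\le\tfrac12 .
\]
The period map thus has a fixed point in $[-\frac12,\frac12]$, and the unique periodic solution satisfies $|\rho-\rho^0|\le1$.
It follows that Eq.~(\ref{eqn:adm}) holds.
Since $|\rho|\le1$ on $[0,1]$, we also have $b\ge1/10$.

\emph{Sustaining the wave.}
Take $m=\frac12$, $m_k=1/(8k^2)$ and $r_k=\frac12$.
These masses sum to less than one.
By Eq.~(\ref{eqn:U}), the functions
\[
\sigma_k=\frac{F_kU_k}{Km_kr_k},\qquad\sigma_k'=\frac{2\re[A_k(r_k)U_k]}{Km_kr_k}
\]
have zero mean and solve Eqs.~(\ref{eqn:sus1}, \ref{eqn:sus2}), with no feedback term.
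They satisfy
\[
|\sigma_k|\le C|k|^{26}|F_k|/K\le C\varepsilon,\qquad|\sigma_k'|\le C|k|^{27}\nu/K\le C\varepsilon .
\]
So Eq.~(\ref{eqn:sigma}) holds for small $\varepsilon$.
Lemma~\ref{lem:modes} applies with $Q\ge K/20$ and gives the first line of Eq.~(\ref{eqn:lower}).

\subsection{Bimodal delays}
\label{subsec:two}

Finally, let $h=p\,\delta_{\tau_-}+(1-p)\,\delta_{\tau_+}$ with $0<p<1$ and $\tau_-<\tau_+$, as in Ref.~\cite{Petkoski}.
Every function of zero mean is now a multiple of the real function $U$ with $U(\tau_-)=1/p$ and $U(\tau_+)=-1/(1-p)$.
The feedback in Eq.~(\ref{eqn:sus2}) can no longer be cancelled.
We make it small, and absorb it by tuning $r_k$.

\emph{The waveform.}
Take $F=2\nu\Lambda\cos\varphi$, so that $\mathcal K=\{-1,1\}$ and $F_{\pm1}=\nu\Lambda$.
Equation~(\ref{eqn:test}) holds, by the test with the intervals on which $\pm\sin\varphi\ge\frac12$.
By uniqueness $\rho(\varphi+\pi)=-\rho(\varphi)$, so $\rho$ has a zero.
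As long as $|\rho|\le1$ we have $|\rho'|\le3\Lambda$.
Hence $b\ge c/\Lambda$.

\emph{The frequencies.}
With $\bar\tau=(\tau_++\tau_-)/2$ and $\Delta=(\tau_+-\tau_-)/2$, we have
\[
D_k:=\langle U\rangle_k=2i\sin(\Omega_k\Delta)\,\e^{-i\Omega_k\bar\tau}.
\]
Thus $D_k$ is a real multiple of $\e^{i\phi_k}$, where $\phi_k\equiv\pi/2-\Omega_k\bar\tau\pmod\pi$.
We choose $\nu$ in the range (\ref{eqn:nu}), and $\Omega$ with $|\Omega-\mu|\le1/80$, so that
\begin{equation}
c\le k\phi_k\le\frac\pi2-c,\qquad|D_k|\ge c,\qquad k=\pm1 .
\label{eqn:phases}
\end{equation}

To see that this is possible, start with $\Omega=\mu$.
Each of the two conditions $0\le k\phi_k\le\pi/2$ confines $\nu\bar\tau$ to a closed half of the circle $\mathbb R/\pi\mathbb Z$.
Two closed halves always meet, so both conditions hold for some $\nu$ near the middle of the range.
Now move each of $\Omega_{\pm1}$ by at most $1/80$, to a point inside its allowed interval at a fixed distance from the ends and from the zeros of $\sin(\Omega_k\Delta)$.
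This changes $\Omega$ and $\nu$ by at most $1/80$ and gives Eq.~(\ref{eqn:phases}), with $c$ depending only on $h$.
The resulting triple is admissible.

\emph{Sustaining the wave.}
Take $m_{\pm1}=\frac14$ and $m=c_1/\Lambda$, with $c_1$ a small constant.
Equation~(\ref{eqn:sus1}) is solved by
\[
\sigma_k=\frac{F_kU}{Km_kr_kD_k}.
\]
The feedback term in Eq.~(\ref{eqn:sus2}) is then $B_k/r_k$, where $B_k$ does not depend on $r_k$ and $|B_k|\le4c_1\nu$.
A real multiple $\sigma_k'$ of $U$ solves Eq.~(\ref{eqn:sus2}) exactly when $r_k$ is a zero of
\[
J_k(r)=k\im\big[\e^{-i\phi_k}\big(A_k(r)-B_k/r\big)\big].
\]
By Eq.~(\ref{eqn:A}),
\[
k\im\big[\e^{-i\phi_k}A_k(r)\big]=\frac{2r\,[\nu+k(\Omega-\mu)]}{1+r^2}\cos\phi_k-\frac{2r}{1-r^2}\,|\sin\phi_k| .
\]
For large $K$, this expression is at least $c\nu$ at $r=\frac12$.
It is at most $-2\nu$ at the point where $2r/(1-r^2)=4\nu/|\sin\phi_k|$.
If $c_1$ is small, $J_k$ therefore changes sign between these two points.
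At its zero we have $r_k>\frac12$ and $|A_k(r_k)|\le C\nu$.
Hence $|\sigma_k|\le C\varepsilon$ and $|\sigma_k'|\le C\nu/K$, and Eq.~(\ref{eqn:sigma}) holds for small $\varepsilon$.

Lemma~\ref{lem:modes} applies with $Q\ge cK/\Lambda^2$ and gives the second line of Eq.~(\ref{eqn:lower}).
This completes the proof of Theorem~\ref{thm:lower}.

\section{Summary}
\label{sec:Sum}

In the OA description, with delays in a compact subset of $(0,\infty)$, the long-time dynamics of a uniformly coupled Kuramoto network is finite-dimensional however irregularly the delays are placed.
This supports the reduction proposed in Ref.~\cite{Petkoski}.
The size of the reduced description, however, depends strongly on the arrangement.
At strong coupling, one and the same histogram of three or more delays gives dimension $O(K)$ under random placement and dimension of order $K^3/\log K$ under the most complex placement.
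No model with $o(K^2/\log K)$ populations and the same parameters can contain the latter attractor.

The proofs identify the two factors in this law.
A network with bounded link strengths supports of the order of $K^2$ spatial patterns whose gain overcomes the spread of frequencies.
By breathing, the populations can sample and re-emit each pattern once in a time of order $K^{-1}\log K$, and the delay lines store the samples.

These results concern the global attractor, which includes unstable states.
They do not assert that typical trajectories explore all its dimensions, or that measured connectomes resemble our extremal arrangements.
Both questions remain open, as does the exact power of the logarithm for two delays.

\end{document}
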